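# The Critical Exponent q² of a Hybrid Proximal-Point Method in L_p, 1 < p ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the proximal parameters $r_n$ may decrease in the hybrid method of Wattanawitoon and Kumam for zeros of maximal monotone operators, variational inequalities and mixed equilibrium problems. Let the space be $\ell_p$ or $L_p[0,1]$ with $1<p\le2$, and put $q=p/(p-1)$. Assume that the relaxation weights stay away from $1$, that $r_n$ is nonincreasing, and that the anchor weights $\alpha_n$ are such that $\alpha_n/r_n^{q^2}$ has a limit in $[0,\infty]$. Then the method converges to the projected starting point, for all solvable problems and from every starting index, if and only if this limit is $0$ and $\sum r_n^{q^2}=\infty$. For $p=2$ the exponent is $4$, in place of the classical $2$. With constant $r_n$ and no anchor, the worst-case number of steps needed to reach residual $\varepsilon$ has order $\varepsilon^{-q^2}$, while the companion method without cuts needs $O(\varepsilon^{-q})$. One extra term in the cut restores the bound $O(\varepsilon^{-q})$ and keeps strong convergence.

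## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$, and let $T$ be a maximal monotone operator from $E$ to $E^*$. In a Hilbert space, the *proximal point algorithm* looks for a zero of $T$ by
$$x_{n+1}=(I+r_nT)^{-1}x_n. \tag{1.1}$$
Suppose that a zero exists. In 1976, Rockafellar [1] obtained weak convergence when $\liminf r_n>0$. In 1978, Brézis and Lions [2] weakened this hypothesis to $\sum r_n^2=\infty$. Strong convergence can fail, as Güler [3] showed.

In 2000, Solodov and Svaiter [4] obtained strong convergence by projecting the starting point onto half-spaces produced by (1.1), a device going back to Haugazeau [5]. The Hilbert space theory for one operator is surveyed in [6], and a Banach space version is in [7]. In 2008, Takahashi, Takeuchi and Kubota [8] introduced the *shrinking projection method*, which keeps all these half-spaces, or *cuts*. Cuts with a Halpern anchor appear in [9, 10], and equilibrium problems were incorporated in [11, 12].

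In 2011, Wattanawitoon and Kumam [13] combined these ideas to find a point of
$$F=\mathrm{VI}(C,A)\cap T^{-1}0\cap \mathrm{MEP}(\Theta,\varphi).$$
In the notation of Section 2, their scheme starts from $x_0\in E$, $C_1=C$, $x_1=\Pi_Cx_0$ and reads
$$
\begin{aligned}
w_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad v_n=J_{r_n}w_n,\\
z_n&=J^{-1}(\beta_nJx_n+(1-\beta_n)Jv_n),\\
y_n&=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jz_n),\qquad u_n=K_{r_n}y_n,\\
C_{n+1}&=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\
x_{n+1}&=\Pi_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}
$$
They proved that $x_n\to\Pi_Fx_0$ under hypotheses that include $\alpha_n\to0$ and $\liminf r_n>0$. They also proved a weak convergence theorem for a companion scheme without cuts, recalled in (5.1).

In (1.2), two resolvents share the parameter $r_n$, and a single cut records only their net effect. We ask what this costs. *What is the Brézis–Lions condition for (1.2), and is (1.2) as fast as its companion?*

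Recently, vanishing resolvent parameters were studied in [14] for a viscosity iteration, where the governing quantity is $\alpha_n/r_n^2$. Lower bounds for Haugazeau-type methods, in terms of the objective value, were given by Pang [15]. We know of no earlier sharp condition on $r_n$ for a scheme that cuts only after composing resolvents.

In this paper we prove that, when $E$ is 2-uniformly convex and $E^*$ is $q$-uniformly convex, (1.2) converges under a divergent series condition with exponent $q^2$ (Theorem 3.2). In $\ell_p$ and $L_p[0,1]$, $1<p\le2$, we prove the converse under the regularity assumptions stated in the abstract (Theorem 4.3). The same examples give the exact worst-case residual rate $N^{-1/q^2}$ for constant $r_n$ and no anchor (Theorem 5.1).

The square comes from two losses. Two steps of size $r$ can cancel up to order $r^q$, and a net step of size $\delta$ may increase $\phi(x_n,x_0)$ by only $\delta^q$. The main work is to make both losses occur at every step, for one monotone operator, although no cut is discarded. We use two familiar devices: a new coordinate at each step, as in [16], and an operator built around a prescribed orbit, as in [17].

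## 2. Preliminaries

A space is *$q$-uniformly convex* if its modulus of convexity is at least $c\,\varepsilon^q$ for some $c>0$. Throughout, $E$ is 2-uniformly convex and $E^*$ is $q$-uniformly convex for some $q\ge2$. Then $J$ and $J^{-1}$ are single-valued and continuous. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
There is $\mu>0$ with $\phi(x,y)\ge\mu\|x-y\|^2$. The spaces $\ell_p$ and $L_p[0,1]$, $1<p\le2$, satisfy these assumptions with $q=p/(p-1)$; see [18]. We use the bound $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, the convexity of $\xi\mapsto\phi(z,J^{-1}\xi)$, and the identity
$$\phi(z,x)=\phi(z,w)+\phi(w,x)+2\langle z-w,Jw-Jx\rangle. \tag{2.1}$$

The *data* of the problem are the following.

- $C\subset E$ is nonempty, closed and convex, $x_0\in E$, and $T$ is maximal monotone.
- $A:C\to E^*$ is $\alpha$-inverse-strongly monotone, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$. The steps satisfy $\lambda_n\in[a,b]$ with $0<a\le b<2\alpha\mu$.
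- $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.
- $\Theta:C\times C\to\mathbb R$ satisfies (A1) $\Theta(x,x)=0$; (A2) $\Theta(x,y)+\Theta(y,x)\le0$; (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$; (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Here $\mathrm{VI}(C,A)$ consists of the $x\in C$ with $\langle y-x,Ax\rangle\ge0$ for all $y\in C$. The set $\mathrm{MEP}(\Theta,\varphi)$ consists of the $x\in C$ with $\Theta(x,y)+\varphi(y)-\varphi(x)\ge0$ for all $y\in C$. We always assume that $F\ne\emptyset$.

The *parameters* satisfy $r_n>0$, $\alpha_n\in[0,1)$, and
$$\gamma_n:=1-\beta_n\in[\gamma,1]\quad\text{for some }\gamma>0 .$$

The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ on $C$, and $J_r=(J+rT)^{-1}J$. The point $K_rx$ is the $u\in C$ such that
$$\Theta(u,y)+\varphi(y)-\varphi(u)+r^{-1}\langle y-u,Ju-Jx\rangle\ge0\qquad(y\in C).$$

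**Lemma 2.1** (see [19, 20, 11, 13]). *The maps $\Pi_C$, $J_r$, $K_r$ are single-valued and defined on all of $E$, and $F$ is closed and convex. A point $u\in C$ equals $\Pi_Cx$ if and only if $\langle u-z,Jx-Ju\rangle\ge0$ for all $z\in C$. Moreover,*
$$\phi(z,Ux)+\phi(Ux,x)\le\phi(z,x)$$
*for $U=\Pi_C$ and $z\in C$, for $U=J_r$ and $z\in T^{-1}0$, and for $U=K_r$ and $z\in\mathrm{MEP}(\Theta,\varphi)$.*

The next two estimates are known, and we include their short proofs.

**Lemma 2.2** (compare [19]). *For each $R>0$ there is $M$ such that $\|Jx-Jy\|^q\le M\phi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

*Proof.* We may assume $x,y\neq0$. Let $\hat x,\hat y$ be their normalizations and $d=\|J\hat x-J\hat y\|$. Since $1+\langle\hat x,J\hat y\rangle\le\|J\hat x+J\hat y\|\le2-2cd^q$, we have
$$\phi(x,y)\ge(\|x\|-\|y\|)^2+4c\|x\|\|y\|d^q .$$
Also $\|Jx-Jy\|\le\big|\|x\|-\|y\|\big|+d\min\{\|x\|,\|y\|\}$. Raise this to the power $q\ge2$. □

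**Lemma 2.3** (compare [21, Proposition 2.1]). *Let $x\in C$, $z\in\mathrm{VI}(C,A)$, $0<\lambda\le b$ and $w=\Pi_CJ^{-1}(Jx-\lambda Ax)$. With $\sigma=1-b/(2\alpha\mu)$,*
$$\phi(z,w)+\sigma\phi(w,x)\le\phi(z,x).$$

*Proof.* By Lemma 2.1 and the choice of $z$,
$$\lambda^{-1}\langle z-w,Jw-Jx\rangle\ge\langle w-z,Ax-Az\rangle\ge\alpha\|Ax-Az\|^2-\|w-x\|\|Ax-Az\|\ge-\frac{\phi(w,x)}{4\alpha\mu}.$$
Now apply (2.1). □

In particular, the hypothesis $\|Ay\|\le\|Ay-Au\|$ of [13] will not be needed.

**Lemma 2.4.** *Suppose that (1.2) is run in a closed subspace $Y\subset E$ with $A=0$, $\Theta=0$ and $\varphi=0$. Then some maximal monotone operator on $E$ produces the same $x_n,v_n,u_n$ and the same $F$.*

*Proof.* Let $\tilde T$ be a maximal monotone extension of $\{(y,\xi):y\in Y,\ \xi|_Y\in Ty\}$. The duality mapping of $Y$ is $y\mapsto(Jy)|_Y$, so the resolvents of $T$ and $\tilde T$ agree on $Y$. Hence $\tilde T^{-1}0\cap Y=T^{-1}0$. Finally, $\Pi_CJ^{-1}\xi$ depends only on $\xi|_Y$. □

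## 3. Strong Convergence Theorem

In this section we show that the exponent $q^2$ suffices. Put
$$\rho_n=\|Jx_n-Jw_n\|+\|Jw_n-Jv_n\|+\|Jy_n-Ju_n\|,\qquad \Delta_n=\phi(x_{n+1},x_n).$$
The *residual* $\rho_n$ is the sum of the residuals of the three problems.

**Lemma 3.1.** *Suppose that $\|x_0\|\le R$ and that some $\bar z\in F$ has $\|\bar z\|\le R$. Then (1.2) is well defined, and $x_n$ converges to a point $x^*\in C$ with $\phi(x^*,x_0)\le\phi(\Pi_Fx_0,x_0)$. Moreover, $\sum\Delta_n\le4R^2$ and*
$$\rho_n^{q^2}\le M(\Delta_n+\alpha_n), \tag{3.1}$$
*where $M$ depends only on $E,q,R,\gamma,\sigma$.*

*Proof.* Put
$$D_n=\phi(u_n,y_n)+(1-\alpha_n)\gamma_n\big[\sigma\phi(w_n,x_n)+\phi(v_n,w_n)\big]. \tag{3.2}$$
Lemmas 2.1 and 2.3 and convexity give
$$\phi(z,u_n)+D_n\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\qquad(z\in F). \tag{3.3}$$
Each cut is an affine inequality in $z$. Hence every $C_n$ is closed and convex and contains $F$. For $m\ge n$, Lemma 2.1 gives
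$$\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0),\qquad \phi(x_n,x_0)\le\phi(\Pi_Fx_0,x_0)\le4R^2 .$$
This proves the assertions about $x^*$ and $\sum\Delta_n$.

We also have $\phi(\bar z,x_n)\le\phi(\bar z,x_0)\le4R^2$. The same bound follows for $w_n,v_n,z_n,y_n,u_n$, so all these points have norm at most $3R$. Let $M$ change from line to line. By Lemma 2.2 if $\alpha_n\le1/2$, and by boundedness otherwise,
$$\rho_n^q\le M(D_n+\alpha_n). \tag{3.4}$$
By (3.3),
$$D_n\le\phi(\bar z,x_n)-\phi(\bar z,u_n)+M\alpha_n\le M(\|Jx_n-Ju_n\|+\alpha_n). \tag{3.5}$$
Since $x_{n+1}\in C_{n+1}$, we have $\phi(x_{n+1},u_n)\le\Delta_n+M\alpha_n$. Applying Lemma 2.2 to the pairs $(x_{n+1},u_n)$ and $(x_{n+1},x_n)$, we get
$$\|Jx_n-Ju_n\|^q\le M(\Delta_n+\alpha_n). \tag{3.6}$$
Combining (3.4)–(3.6) proves (3.1). □

**Theorem 3.2.** *Let $E$, the data and the parameters be as in Section 2, and put $\bar r_n=\min\{r_n,1\}$. If*
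$$\sum_n\big(\varepsilon\,\bar r_n^{\,q^2}-\alpha_n\big)_+=\infty\quad\text{for every }\varepsilon>0, \tag{3.7}$$
*then the sequence generated by (1.2) converges strongly to $\Pi_Fx_0$.*

*Proof.* Since $\sum\Delta_n<\infty$, for every $\varepsilon>0$ there are infinitely many $n$ with $\Delta_n+\alpha_n<\varepsilon\bar r_n^{\,q^2}$. By (3.1), there is a subsequence along which $\alpha_n\to0$ and $\rho_n/\bar r_n\to0$. Along it, $w_n,v_n,y_n,u_n$ all tend to $x^*$. We take limits along this subsequence.

First, $(Jw_n-Jv_n)/r_n$ belongs to $Tv_n$ and tends to $0$, so $0\in Tx^*$.

Next, for $y\in C$,
$$\langle y-w_n,Ax_n\rangle\ge\lambda_n^{-1}\langle y-w_n,Jx_n-Jw_n\rangle\to0 .$$
As $A$ is continuous, $x^*\in\mathrm{VI}(C,A)$.

Finally, by (A2),
$$\Theta(y,u_n)+\varphi(u_n)-\varphi(y)\le r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0 .$$
Thus $\Theta(y,x^*)\le\varphi(y)-\varphi(x^*)$ for all $y\in C$. Apply this to $y_t=ty+(1-t)x^*$. By (A1) and convexity,
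$$0\le t\Theta(y_t,y)+(1-t)\Theta(y_t,x^*)\le t\big[\Theta(y_t,y)+(1-t)(\varphi(y)-\varphi(x^*))\big].$$
Dividing by $t$ and using (A3), we obtain $x^*\in\mathrm{MEP}(\Theta,\varphi)$.

Hence $x^*\in F$, and Lemma 3.1 forces $x^*=\Pi_Fx_0$. □

## 4. Nonconvergence Theorems

In this section $E$ is $\ell_p$ or $L_p[0,1]$, $1<p\le2$, and $q=p/(p-1)$. By Lemma 2.4, it is enough to build examples in $\ell_p$ or in a subspace of it. There
$$J^{-1}\xi=\|\xi\|^{2-q}\big(|\xi_i|^{q-1}\operatorname{sgn}\xi_i\big)_i .$$
All examples have $A=0$, $\Theta=0$ and $\varphi=0$, so that
$$w_n=x_n,\qquad u_n=\Pi_Cy_n,\qquad F=C\cap T^{-1}0 .$$
As in [13, Theorem 3.1], the domain of $T$ need not lie in $C$.

**Theorem 4.1.** *There is $\kappa=\kappa(p,\gamma)>0$ with the following property. Suppose that $r_n$ is nonincreasing and*
$$\sum_n r_n^{q^2}\le\kappa,\qquad \alpha_n\le\kappa\,r_n^{q^2}\quad(n\ge1).$$
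*Then there are $C,T,x_0$, with $x_0$ and a point of $F$ in the ball of radius $40$ about $0$, such that $x_n$ converges to a point outside $F$ and*
$$\|Jx_n-Jv_n\|\ge r_n/4\qquad(n\ge1).$$

*Proof.* **Case 1: $p<2$.**

*Step 1: the candidate orbit.* Arrange the coordinates as one coordinate $*$ and two-dimensional blocks $k=0,1,2,\dots$. Superscripts $\pm$ denote the two entries of a block. Put $\mathbf 1=(1,1)$, $\mathbf d=(-1,1)$ and $\omega=(\gamma/8)^q/(2q)$. We choose $\eta>0$ small in terms of $q,\gamma$, and then $\kappa$ small in terms of $q,\gamma,\eta$. Set
$$\theta_0=1,\qquad \theta_k^q=r_k^{q^2}/\eta,\qquad f_k=6r_k^{q-2},\qquad h_k=r_k^{q-1}\qquad(k\ge1).$$
Since $q>2$, for small $\kappa$ we have
$$f_k\le\tfrac12,\qquad \sum_{k\ge1}\theta_k^q\le\frac1{6q},\qquad r_1^q\le\omega\eta. \tag{4.1}$$

For $n\ge0$, let $\xi_n\in\ell_q$ have $*$-coordinate $1$, blocks $0$ for $k<n$, and blocks $\theta_k\mathbf 1$ for $k\ge n$. Put
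$$x_0=J^{-1}\xi_0,\qquad C=\{z:z_k^+=z_k^-\text{ for all }k,\ z_0^+\le0\}.$$
We shall arrange that $Jx_n=\xi_n$ for all $n$.

Fix $n\ge1$, and let $(\varepsilon,\tau)$ range over $[h_n/4,h_n]\times[\omega\eta,\eta]$. Let $g_n\in\ell_q$ have $*$-coordinate $0$ and blocks $\theta_kG_{n,k}$, where
$$
G_{n,k}=\begin{cases}\mathbf d+(\varepsilon,0),&k<n,\\ f_n\mathbf d+(\tau/r_n)\mathbf 1,&k=n,\\ f_k\mathbf d,&k>n.\end{cases}
$$
Put $v_n=J^{-1}(\xi_n-r_ng_n)$ and $c_n=\|v_n\|^{2-q}\le1$. The blocks of $v_n$ are $\theta_k^{q-1}V_{n,k}$, where
$$
V_{n,k}=\begin{cases}c_nh_n\big((1-\varepsilon)^{q-1},-1\big),&k<n,\\ c_n\big((1-\tau'+r_nf_k)^{q-1},(1-\tau'-r_nf_k)^{q-1}\big),&k\ge n.\end{cases}
$$
Here $\tau'=\tau$ if $k=n$, and $\tau'=0$ otherwise.

As $\kappa\to0$, we have $c_n\to1$ uniformly in $n,\varepsilon,\tau$. So, by the mean value theorem, the choice of $\eta$ and $\kappa$ can ensure that $c_n(1-\varepsilon)^{q-1}\ge1/2$ and
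$$|V_{n,k}^\pm-1|\le\omega/4,\qquad r_nf_k\le V_{n,k}^+-V_{n,k}^-\le2q\,r_nf_k\qquad(k\ge n). \tag{4.2}$$

*Step 2: the choice of $\varepsilon$ and $\tau$.* Let $P$ replace both entries of each block by their average and leave the $*$-coordinate unchanged. Put $\zeta_n=\xi_n-\gamma_nr_nPg_n$ and
$$\Gamma_n=\|\alpha_n\xi_1+(1-\alpha_n)\zeta_n\|^2-\alpha_n\|\xi_1\|^2-(1-\alpha_n)\|\xi_n\|^2 .$$
Direct calculation gives
$$\frac{\|\zeta_n\|^q-\|\xi_n\|^q}{2r_n^{q^2}}=\Big(\frac{\gamma_n\varepsilon}{2h_n}\Big)^q\sum_{k<n}\theta_k^q-\frac{1-(1-\gamma_n\tau)^q}{\eta}.$$
The first term on the right lies in $[(\gamma/8)^q,\gamma_n/2]$. The subtracted term lies in $[\gamma_n\tau/\eta,\,q\tau/\eta]$. Hence the difference is at least $q\omega$ when $\tau=\omega\eta$, and at most $-\gamma/2$ when $\tau=\eta$.

The norms of $\xi_1,\xi_n,\zeta_n$ lie in $[1,2]$, so $\Gamma_n$ differs from $\|\zeta_n\|^2-\|\xi_n\|^2$ by at most $20\alpha_n\le20\kappa r_n^{q^2}$. For small $\kappa$, independently of $n$, it follows that $\Gamma_n>0$ when $\tau=\omega\eta$ and $\Gamma_n<0$ when $\tau=\eta$.

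Also, $\varepsilon-c_nh_n(1-\varepsilon)^{q-1}$ is negative when $\varepsilon=h_n/4$ and positive when $\varepsilon=h_n$. By the Poincaré–Miranda theorem, these two continuous functions have a common zero $(\varepsilon_n,\tau_n)$ in the rectangle. Fix it. Then
$$\Gamma_n=0,\qquad V_{n,k}=(\varepsilon_n,-c_nh_n)\quad(k<n). \tag{4.3}$$

*Step 3: monotonicity.* Let $1\le n<m$ and $W_k=V_{n,k}-V_{m,k}$. Then
$$\langle v_n-v_m,g_n-g_m\rangle=\sum_k\theta_k^qI_k,\qquad I_k=\langle W_k,G_{n,k}-G_{m,k}\rangle .$$
For $k<n$, (4.3) gives $I_k=(\varepsilon_n-\varepsilon_m)^2$. For $k>m$, we have $I_k=0$.

For $n\le k<m$,
$$I_k=(1-f_k)(W_k^+-W_k^-)-\varepsilon_mW_k^++\mathbb 1_{\{k=n\}}\frac{\tau_n}{r_n}(W_k^++W_k^-).$$
Since $r_nf_k\ge6h_m$, (4.2) and (4.3) give $W_k^+-W_k^-\ge4h_m$ and $W_k^+\le2$. The first two terms therefore have a nonnegative sum. Since $\varepsilon_m\le c_mh_m$, we also have $W_n^++W_n^-\ge1$. Thus $I_k\ge0$ in this range, and
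$$\theta_n^qI_n\ge\theta_n^q\tau_n/r_n\ge\omega r_n^{q^2-1}.$$

For $k=m$, (4.2) gives
$$\theta_m^qI_m=-\theta_m^q\frac{\tau_m}{r_m}(W_m^++W_m^-)\ge-\omega r_m^{q^2-1}.$$
As $r_m\le r_n$, the whole sum is nonnegative.

Now let $\bar z\in C$ have block $0$ equal to $-20\cdot\mathbf 1$ and all other coordinates zero. Then $\langle-\bar z,g_n\rangle=20\varepsilon_n\ge5h_n$. For $k<n$, we have $\langle V_{n,k},G_{n,k}\rangle\ge-2h_n$. For $k\ge n$, the inequality $r_nf_k\le6h_n$ gives
$$\langle V_{n,k},G_{n,k}\rangle\ge-2qr_nf_k^2\ge-6qh_n .$$
By (4.1), $\langle v_n,g_n\rangle\ge-4h_n-h_n$, and so $\langle v_n-\bar z,g_n\rangle\ge0$.

The set $\{(v_n,g_n):n\ge1\}\cup\{(\bar z,0)\}$ is therefore monotone. Let $T$ be a maximal monotone extension of it. Then $\bar z\in F$ and $J_{r_n}J^{-1}\xi_n=v_n$.

*Step 4: the algorithm follows the orbit.* Put $\pi_n=\xi_0-\xi_n$. We prove by induction that
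$$\langle z,\pi_n\rangle\le0\quad(z\in C_n),\qquad J^{-1}\xi_m\in C_n\quad(m\ge n). \tag{4.4}$$
For $n=1$ this follows from the definition of $C$. Assume it up to $n$. Since $\langle J^{-1}\xi_n,\pi_n\rangle=0$, Lemma 2.1 gives $Jx_n=\xi_n$. Consequently
$$PJy_n=\alpha_n\xi_1+(1-\alpha_n)\zeta_n .$$
The point $J^{-1}PJy_n$ belongs to $C$, and $Jy_n-PJy_n$ vanishes on $C$. Hence $Ju_n=PJy_n$, and
$$\phi(z,u_n)-\alpha_n\phi(z,x_1)-(1-\alpha_n)\phi(z,x_n)=\Gamma_n+2(1-\alpha_n)\gamma_nr_n\langle z,Pg_n\rangle .$$
By (4.3), the new cut is $\langle z,Pg_n\rangle\le0$. The vector $Pg_n$ is supported on the blocks $k\le n$, so every $J^{-1}\xi_m$ with $m>n$ satisfies this cut with equality. Moreover,
$$\pi_{n+1}=\frac{r_n}{\tau_n}Pg_n+\Big(1-\frac{r_n\varepsilon_n}{2\tau_n}\Big)\pi_n ,$$
and both coefficients are nonnegative by (4.1). This proves (4.4) for $n+1$.

The limit $x^*$ is the unit vector in the $*$-coordinate, and it satisfies every cut with equality. If $x^*$ belonged to $F$, then (3.3) would give $D_n=0$ and hence $v_n=x_n$. But block $0$ shows that $\|Jx_n-Jv_n\|=r_n\|g_n\|\ge r_n$. This completes Case 1.

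**Case 2: $p=2$.** The construction above needs $q>2$. Here we use a rotation and a normal cone instead.

*Step 1: the candidate orbit.* Write the points of $E=\mathbb R\oplus\mathbb R\oplus\ell_2$ as $(t,s,\xi)$, and let $e_0,e_1,\dots$ be the basis of the last summand. Put
$$c=\gamma/16,\qquad \eta^2=c/8,\qquad \nu_0=\eta e_0,\qquad \nu_k=\eta(e_k-\tfrac12e_{k-1})\ \ (k\ge1),\qquad \hat\nu_k=(1,0,\nu_k).$$
Let $x_0=(-1,0,0)$, $r_0=r_1$, and $Q_0=\{(t,0,\xi):t\ge0,\ \xi\ge0\}$. Define recursively
$$\hat x_n=(t_n,0,\xi_n)=\Pi_{Q_n}x_0,\qquad Q_{n+1}=\{z\in Q_n:\langle z-\hat x_n,\hat\nu_n\rangle\ge h_n\}.$$
Here $h_0=r_0^2$, and for $n\ge1$,
$$\delta_n=\frac{r_n^2(1-t_n)}{1+r_n^2},\qquad \hat z_n=\hat x_n+\gamma_n\delta_n\hat\nu_n,\qquad h_n=\frac{\gamma_n\delta_n\|\hat\nu_n\|^2}{2}-\frac{\alpha_n\|\hat z_n-\hat x_1\|^2}{2\gamma_n\delta_n}.$$

The $k$th constraint has the form $\xi^k\ge\frac12\xi^{k-1}+(B_k-t)/\eta$ for a constant $B_k$, where $\xi^k$ is the $k$th coordinate and $\xi^{-1}=0$. Put
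$$Y_{-1}=0,\qquad Y_k(t)=\big(\tfrac12Y_{k-1}(t)+(B_k-t)/\eta\big)_+ .$$
Each $Y_k$ is piecewise linear, convex, nonincreasing and $(2/\eta)$-Lipschitz. Where it is positive, its slope is at most $-1/\eta$.

For fixed $t\ge0$, the coordinatewise least $\xi$ with $(t,0,\xi)\in Q_n$ is $\sum_{k<n}Y_k(t)e_k$. Hence $\xi_n=\sum_{k<n}Y_k(t_n)e_k$, and $t_n$ minimizes
$$\Phi_n(t)=(1+t)^2+\sum_{k<n}Y_k(t)^2\qquad(t\ge0).$$
If $h_n>0$, then $Y_n(t_n)=h_n/\eta$. Since $\Phi_{n+1}=\Phi_n+Y_n^2$, this gives $t_{n+1}\ge t_n$ and
$$\|\hat x_{n+1}-\hat x_n\|^2\le\Phi_{n+1}(t_{n+1})-\Phi_n(t_n)\le h_n^2/\eta^2. \tag{4.5}$$

For small $\kappa$, we claim that
$$t_n\le\tfrac12,\qquad cr_n^2\le h_n\le r_n^2\qquad(n\ge0). \tag{4.6}$$
This is clear for $n=0$. If it holds before $n$, then (4.5) gives $\|\hat x_n-x_0\|^2\le1+2\kappa/\eta^2\le9/4$. Hence $t_n\le1/2$, $r_n^2/4\le\delta_n\le r_n^2$ and $\|\hat z_n-\hat x_1\|\le5$. Therefore
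$$(\gamma/8-50\kappa/\gamma)r_n^2\le h_n\le r_n^2,$$
which proves (4.6).

*Step 2: each new coordinate stays large for one step.* We show that $t_{n+1}-t_n\le h_n/4$. Suppose that $t_{n+1}>t_n$. The left derivative of $\Phi_{n+1}$ at $t_{n+1}$ is nonpositive, so
$$\sum_{k\le n}Y_k(t_{n+1})\ge\eta/2 .$$
Each summand is at most $Y_k(t_k)\le r_1^2/\eta$. For small $\kappa$, at least $16$ summands with $k<n$ are therefore positive. The corresponding $Y_k$ have slope at most $-1/\eta$ on $[t_n,t_{n+1}]$. Thus $\|\hat x_{n+1}-\hat x_n\|\ge4(t_{n+1}-t_n)/\eta$, and (4.5) proves the assertion. The Lipschitz bound now yields
$$Y_n(t_{n+1})\ge h_n/(2\eta)\qquad(n\ge0). \tag{4.7}$$

*Step 3: the operator.* Put $d_n=\xi_n+\delta_n\nu_n$ for $n\ge1$. We claim that
$$\langle d_m-d_n,\nu_n\rangle\ge0\qquad(m,n\ge1). \tag{4.8}$$
Let $r=r_{n-1}$ if $m<n$, and $r=r_n$ if $m>n$. The product $\langle\nu_m,\nu_n\rangle$ equals $-\eta^2/2$ if $|m-n|=1$ and vanishes if $|m-n|>1$. Hence
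$$\langle d_m-d_n,\nu_n\rangle\ge L-2\eta^2r^2=L-cr^2/4,\qquad L=\langle\xi_m-\xi_n,\nu_n\rangle .$$
There are three possibilities.

- If $m<n$, then $L=\frac\eta2Y_{n-1}(t_n)\ge h_{n-1}/4$ by (4.7).
- If $m>n$ and $t_m-t_n\le h_n/2$, then $\hat x_m\in Q_{n+1}$ gives $L\ge h_n/2$.
- If $m>n$ and $t_m-t_n>h_n/2$, then
$$L\ge\frac\eta2\big(Y_{n-1}(t_n)-Y_{n-1}(t_m)\big)\ge\frac\eta2\min\Big\{Y_{n-1}(t_n),\frac{t_m-t_n}\eta\Big\}\ge\frac14\min\{h_{n-1},h_n\}.$$

In each case $L\ge cr^2/4$ by (4.6), which proves (4.8).

Let $S$ be the closed convex hull of the $d_n$, with normal cone operator $N_S$. By (4.8), $\Pi_S\xi_n=d_n$. Define
$$T(t,s,\xi)=\{(-s,\,t-1)\}\times N_S(\xi),\qquad C=Q_1 .$$
Then $T$ is maximal monotone, $T^{-1}0=\{(1,0)\}\times S$, and
$$J_{r_n}\hat x_n=\hat x_n+\delta_n\hat\nu_n+(0,\delta_n/r_n,0). \tag{4.9}$$
By (4.6) and (4.7), $Y_{n-1}(t_n)\ge\eta\delta_n/2$, so $d_n\ge0$. The remaining constraint of $C$ is $t+\eta\xi^0\ge h_0$, and its left side increases along $\hat\nu_n$. Hence $\hat z_n\in C$. Also $(1,0,d_1)\in F$.

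*Step 4: the algorithm follows the orbit.* We have $C_1=Q_1$ and $x_1=\hat x_1$. Suppose that $C_n=Q_n$, so that $x_n=\hat x_n$. By (4.9), the point $y_n$ differs from $\alpha_nx_1+(1-\alpha_n)\hat z_n\in C$ only in the $s$-coordinate, which vanishes on $C$. Hence $u_n=\alpha_nx_1+(1-\alpha_n)\hat z_n$. The cut in (1.2) becomes
$$\|z-\hat z_n\|^2\le\|z-x_n\|^2+\alpha_n\|\hat z_n-x_1\|^2,$$
that is, $\langle z-x_n,\hat\nu_n\rangle\ge h_n$. Thus $C_{n+1}=Q_{n+1}$.

All iterates have $t\le1/2$, whereas $t=1$ on $F$. Finally, $\|x_n-v_n\|\ge\delta_n/r_n\ge r_n/4$. This completes the proof. □

The anchor gives a second obstruction, already in dimension three.

**Theorem 4.2.** *If $\alpha_n\ge c\,r_n^{q^2}$ for some $c>0$ and all $n$, then there are data for which every $x_n$ has distance at least $1$ from $F$.*

*Proof.* Work in $\ell_p^3$, with coordinates written as superscripts. Choose $\varepsilon>0$ with $(7\varepsilon)^{q^2}\le c\,(2^{2/q}-1)$. Put
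$$C=\{z^3=0\},\qquad Tz=\varepsilon(0,z^3,-z^2-1),\qquad \xi(s)=(1,s,0),\qquad x_0=J^{-1}\xi(1).$$
The operator $T$ is affine with skew linear part, and $F=\{z^2=-1,\ z^3=0\}$.

We prove by induction that $C_n=\{z\in C:z^2\le b_n\}$ with $b_n\in[0,\infty]$. Given this, Lemma 2.1 and the intermediate value theorem show that $Jx_n=\xi(s_n)$ for some $s_n\in[0,1]$. In particular, the second coordinate of $x_n$ is nonnegative, as required.

For the induction step, $v=v_n$ satisfies
$$Jv=\big(1,\ s_n-\varepsilon r_nv^3,\ \varepsilon r_n(v^2+1)\big).$$
If $v^3\le0$, then $v^2\ge0$, which forces $v^3>0$. Hence $v^3>0$. Also $1\le\|v\|\le6$, the upper bound coming from the proof of Lemma 3.1 with $R=2$. Therefore
$$0<\delta:=\varepsilon r_nv^3\le(7\varepsilon r_n)^q .$$
We have $Ju_n=\xi(s')$ with $s'=\alpha_n+(1-\alpha_n)(s_n-\gamma_n\delta)$. With $\psi(s)=(1+|s|^q)^{2/q}$, the new cut is
$$2(1-\alpha_n)\gamma_n\delta\,z^2\le\alpha_n\psi(1)+(1-\alpha_n)\psi(s_n)-\psi(s').$$
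If $s'\ge0$, the right side is nonnegative, because $\psi$ is convex and increasing on $[0,\infty)$. If $s'<0$, then $\psi(s')\le1+\delta^q$, so the right side is at least $\alpha_n(2^{2/q}-1)-\delta^q\ge0$. Hence $b_{n+1}\ge0$. □

The usual convergence hypotheses concern only the tails of the parameter sequences. Accordingly, call $(\alpha_n,\beta_n,r_n)$ *admissible* if, for every $N\ge0$ and all data, the scheme (1.2) with parameters $(\alpha_{n+N},\beta_{n+N},r_{n+N})$ converges to $\Pi_Fx_0$.

**Theorem 4.3.** *Let $E$ be $\ell_p$ or $L_p[0,1]$, $1<p\le2$, and $q=p/(p-1)$. Suppose that $\sup\beta_n<1$, that $r_n$ is nonincreasing, and that $\alpha_n/r_n^{q^2}$ has a limit in $[0,\infty]$. Then the parameters are admissible if and only if*
$$\alpha_n/r_n^{q^2}\to0\qquad\text{and}\qquad\sum_nr_n^{q^2}=\infty. \tag{4.10}$$
*If $\alpha_n\equiv0$ and the series converges, then the scheme already fails with $N=0$.*

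*Proof.* Since $r_n$ is bounded, (4.10) implies (3.7) for every tail, and Theorem 3.2 applies. If the limit is positive, a tail satisfies the hypothesis of Theorem 4.2. If the limit is zero and the series converges, a tail satisfies the hypotheses of Theorem 4.1.

For the last assertion, apply Theorem 4.1 to the sequence $(tr_n)$ with $t>0$ small, and then replace $T$ by $tT$. □

**Corollary 4.4.** *In these spaces, let $r_n=n^{-s}$, $\alpha_n=(n+1)^{-t}$ and $\sup\beta_n<1$, where $s\ge0$ and $t>0$. The parameters are admissible if and only if $s\le1/q^2$ and $t>sq^2$.*

For example, in $\ell_2$ the choice $r_n=n^{-1/3}$ satisfies the Brézis–Lions condition, yet (1.2) without an anchor can converge to a point that is not a solution. In $L_{3/2}[0,1]$ the critical decay is $r_n=n^{-1/9}$.

*Remark 4.5.* When $A=0$, the proof of Theorem 3.2 needs only uniform convexity of $E$ in place of 2-uniform convexity. For $2<p<\infty$, the space $L_p[0,1]$ has a 2-uniformly convex dual and contains $\ell_2$ isometrically. By Lemma 2.4, Theorem 4.3 therefore holds there, for data with $A=0$, with $4$ in place of $q^2$.

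*Remark 4.6.* We do not decide whether (3.7) is necessary when $r_n$ is not monotone or when $\alpha_n/r_n^{q^2}$ has no limit.

## 5. Application to Iteration Complexity

The exponent $q^2$ also governs (1.2) when $r_n$ is constant, as is allowed in [13]. Below, $M$ has the same dependence as in Lemma 3.1.

**Theorem 5.1.** *Let $r_n\equiv1$.*

*(i) Under the hypotheses of Lemma 3.1,*
$$\min_{n\le N}\rho_n\le M\Big(\frac{1+\sum_{n\le N}\alpha_n}{N}\Big)^{1/q^2}.$$

*(ii) Let $E$ be $\ell_p$ or $L_p[0,1]$, $1<p\le2$, and $q=p/(p-1)$. There is $c=c(p,\gamma)>0$ such that, for every $N$ with $\alpha_1,\dots,\alpha_N\le c/N$, some data with $R=40$ and $A=0$ satisfy*
$$\rho_n\ge\|Jx_n-JJ_1x_n\|\ge c\,N^{-1/q^2}\qquad(1\le n\le N).$$

*Proof.* Part (i) follows by summing (3.1).

For (ii), put $r=(\kappa/2N)^{1/q^2}$ and take $c\le\min\{\kappa^2/2,\ (\kappa/2)^{1/q^2}/4\}$. Apply Theorem 4.1 with proximal parameters $r$ for $n\le N$ and $2^{N-n}r$ for $n>N$, taking the anchor weights to be zero after step $N$. The operator $rT$, with parameters $r_n\equiv1$, produces the same first $N$ steps. □

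The companion scheme of [13] starts from $x_1\in C$ and is
$$
\begin{aligned}
u_n&=K_{r_n}x_n,\qquad w_n=\Pi_CJ^{-1}(Ju_n-\lambda_nAu_n),\qquad v_n=J_{r_n}w_n,\\
x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_1+(1-\alpha_n)(\beta_nJx_n+\gamma_nJv_n)\big).
\end{aligned}\tag{5.1}
$$
Its residual is $\rho_n'=\|Jx_n-Ju_n\|+\|Ju_n-Jw_n\|+\|Jw_n-Jv_n\|$. For the data of Theorem 5.1(ii), this is again $\|Jx_n-JJ_1x_n\|$.

**Theorem 5.2.** *Assume the hypotheses of Lemma 3.1.*

*(i) The scheme (5.1), started at $x_1=\Pi_Cx_0$, satisfies*
$$\min_{n\le N}\rho_n'\le M\Big(\frac{1+\sum_{n\le N}\alpha_n}{N}\Big)^{1/q}.$$

*(ii) Replace the cut in (1.2) by*
$$\phi(z,u_n)+D_n\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n), \tag{5.2}$$
*with $D_n$ as in (3.2). Then $\rho_n$ satisfies the bound in (i). Moreover, $x_n\to\Pi_Fx_0$ whenever (3.7) holds with $q$ in place of $q^2$.*

*Proof.* (i) By Lemmas 2.1 and 2.3,
$$\phi(\bar z,x_{n+1})+(1-\alpha_n)\gamma_n\big[\phi(u_n,x_n)+\sigma\phi(w_n,u_n)+\phi(v_n,w_n)\big]\le\alpha_n\phi(\bar z,x_1)+(1-\alpha_n)\phi(\bar z,x_n).$$
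By induction, $\phi(\bar z,x_n)\le4R^2$. Summing and using Lemma 2.2 gives
$$\sum_{n\le N}(1-\alpha_n)(\rho_n')^q\le M\Big(1+\sum_{n\le N}\alpha_n\Big).$$
Since $\rho_n'$ is bounded, (i) follows.

(ii) By (3.3), the new sets still contain $F$, so the proof of Lemma 3.1 applies through (3.4). Taking $z=x_{n+1}$ in (5.2) gives $D_n\le\Delta_n+M\alpha_n$. Hence $\rho_n^q\le M(\Delta_n+\alpha_n)$. Sum this inequality for the residual bound, and use it in place of (3.1) in the proof of Theorem 3.2. □

For a single resolvent in a Hilbert space, with no anchor or relaxation, (5.2) is the exact-resolvent cut of Solodov and Svaiter [4]. The term $D_n$ uses only points that (1.2) already computes. By Theorems 5.1 and 5.2, with $r_n\equiv1$ and no anchor, omitting this term raises the worst-case number of steps in $L_p[0,1]$, $1<p\le2$, from $O(\varepsilon^{-q})$ to order $\varepsilon^{-q^2}$.
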